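\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb,hyperref,parskip}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\CLSI}{C_{\mathsf{LSI}}}
\newcommand{\sep}{\,\|\,}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\FI}{\mathsf{FI}}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\vN}{\phi_{\mathsf{vN}}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\SO}{\mathrm{SO}}

\title{Optimal Rates for Mirror Mean-Field Langevin Dynamics\\ on the Spectraplex}
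\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mirror mean-field Langevin dynamics (MMFLD) of Gu and Kim converges at a rate set by an assumed mirror log-Sobolev inequality (LSI). We determine how large this rate can be on the spectraplex of $d\times d$ density matrices. For convex objectives with $M$-Lipschitz first variation at temperature $\lambda$, the best worst-case rate over all mirror maps that are $1$-strongly convex in trace norm is of order $\lambda d^2\exp(-\Theta(\min\{M^2/(\lambda d)^2,M/\lambda\}))$. A single objective rules out a faster rate for every such map, and the von Neumann entropy attains the bound. The main step is a dimension-free LSI for the Wishart law $e^{-\Tr X}dX$ in the Kubo--Mori metric, which we prove by a path comparison for Fisher informations on the orthogonal group. For the mean-matching objective of Gu and Kim, we obtain LSI constants of order $d^2$, uniformly in the number of particles, down to the sharp temperature scale $\lambda\asymp d^{-2}$.
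\end{abstract}

\section{Introduction}

We ask how quickly a diffusion can minimize
\begin{equation}\label{eq:L}
\cL(\mu):=F(\mu)+\lambda\Ent(\mu)
\end{equation}
over probability measures on the \emph{spectraplex} $\X=\{\Sigma\succ0:\Tr\,\Sigma=1\}$ of real symmetric $d\times d$ matrices, $d\ge2$. Here $F$ is linearly convex, $\Ent(\mu)=\int\mu\log\mu$, and $\lambda>0$ is the temperature. The closure of $\X$ is the matrix analogue of the simplex. It is the domain of trace-normalized semidefinite programs and the state space of a real quantum system.

Gu and Kim \cite{GK} proposed to solve such constrained problems by combining the mean-field Langevin dynamics \cite{NWS,Chizat} with the mirror Langevin dynamics \cite{ZPFP,Chewi}. Given a mirror map $\phi$, their MMFLD is
\begin{equation}\label{eq:mmfld}
\Sigma_t=\nabla\phi^*(Y_t),\qquad dY_t=-\nabla\frac{\delta F(\mu_t)}{\delta\mu}(\Sigma_t)\,dt+\sqrt{2\lambda\nabla^2\phi(\Sigma_t)}\,dB_t,\qquad\mu_t=\operatorname{Law}(\Sigma_t).
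\end{equation}
They show that the optimality gap decays as $e^{-2\CLSI\lambda t}$ if a uniform mirror LSI holds with constant $\CLSI$. In their experiments on the spectraplex they use the von Neumann map $\vN(\Sigma)=\Tr(\Sigma\log\Sigma-\Sigma)$. The strength of the guarantee therefore depends on how large $\CLSI$ is for this map, and on whether another map does better.

On the simplex, the entropic mirror map produces the Wright--Fisher diffusion, whose LSI is due to Stannat \cite{Stannat}. For $\vN$ we know of no earlier mirror LSI, with any dependence on $d$. The obstacle is noncommutativity. The Gaussian LSI yields an inequality in which each entry of the gradient is weighted by the arithmetic mean of two eigenvalues. The von Neumann map supplies only their logarithmic mean, which is smaller by an unbounded factor near the boundary. Nor can one transfer the Euclidean LSI by strong convexity, as suggested in \cite[Proposition B.1]{GK}: that implication is false (Example \ref{ex:logdet}). Appendix \ref{app:related} discusses earlier work in more detail.

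\subsection{Contributions}

Let $M$ be the Lipschitz constant of the first variation of $F$ in trace norm, and set
\begin{equation}\label{eq:Psi}
\Psi:=\min\Big\{\frac{M^2}{\lambda^2d^2},\ \frac M\lambda\Big\}.
\end{equation}
We construct one objective and one warm start for which MMFLD has rate at most $18\lambda d^2e^{-\Psi/20}$ under every mirror map that is $1$-strongly convex in trace norm (Theorem \ref{thm:lower}). We then show that $\vN$ has rate at least $c\lambda d^2e^{-C\Psi}$ on every objective in the class (Theorem \ref{thm:upper}). This identifies the best possible form of the continuous-time guarantee of \cite{GK} on the spectraplex, up to universal constants in the prefactor and the exponent.

The positive result rests on a dimension-free mirror LSI for Wishart laws (Theorem \ref{thm:wishart}), whose proof is outlined in Section \ref{sec:analysis}. We also use it to verify both log-Sobolev hypotheses of \cite{GK} for the objective of their spectraplex experiment, with constants of order $d^2$ when $\lambda\ge C/d^2$. This temperature range is optimal up to the constant (Theorem \ref{thm:matching}).

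\paragraph{Notation.} We write $\|\cdot\|_1$, $\|\cdot\|_{\mathsf F}$, $\|\cdot\|_\op$ for the trace, Frobenius and operator norms, and $\langle A,B\rangle=\Tr(AB)$. The positive definite cone has dimension $n:=d(d+1)/2$, and $d^2/2\le n-1\le d^2-2$. The letters $c,C$ denote positive universal constants that may change between occurrences. We put $\Ent_\pi(f)=\E_\pi[f\log f]-\E_\pi f\log\E_\pi f$ and $\log_+=\max\{\log,0\}$. Test functions are bounded and locally Lipschitz.

\section{Preliminaries}

\subsection{Mirror Mean-Field Langevin Dynamics}

Replacing $\phi$ by $\phi/a$ speeds up \eqref{eq:mmfld} by the factor $a$, so mirror maps can only be compared after fixing a scale. We use the usual normalization from mirror descent.

\begin{assumption}[Normalized mirror map]\label{as:phi}
The map $\phi\in C^3(\X)$ is of Legendre type, and $\nabla^2\phi(\Sigma)[H,H]\ge\|H\|_1^2$ for all $\Sigma\in\X$ and all traceless symmetric $H$.
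\end{assumption}

Write $\Gamma_\phi(g)=\|\nabla g\|^2_{[\nabla^2\phi]^{-1}}$, with the dual norm taken on traceless matrices. By duality, the inequality in Assumption \ref{as:phi} is equivalent to $\Gamma_\phi(g)\le\|\nabla g\|_\op^2$ for all $g$.

\begin{assumption}[Lipschitz objective]\label{as:F}
$F$ is linearly convex and \eqref{eq:L} has a minimizer $\mu_*$. For every $\mu$, the first variation $\frac{\delta F(\mu)}{\delta\mu}$ is $C^1$ and $M$-Lipschitz in trace norm.
\end{assumption}

Together these give $\Gamma_\phi(\frac{\delta F(\mu)}{\delta\mu})\le M^2$, the relative Lipschitz condition of \cite[Assumption 5]{GK}.

\begin{definition}[Mirror LSI]
A probability measure $\pi$ satisfies a mirror LSI with constant $\alpha$ if $\Ent_\pi(g^2)\le\frac2\alpha\E_\pi\Gamma_\phi(g)$ for all $g$. Equivalently, $\KL(\mu\sep\pi)\le\frac1{2\alpha}\FI_\phi(\mu\sep\pi)$ for all $\mu$, where $\FI_\phi(\mu\sep\pi)=\E_\mu\Gamma_\phi(\log\frac\mu\pi)$.
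\end{definition}

The proximal Gibbs distribution of $\mu$ is $\hat\mu\propto\exp(-\frac1\lambda\frac{\delta F(\mu)}{\delta\mu})$. One has $\hat\mu_*=\mu_*$ and $\cL(\mu)-\cL(\mu_*)\le\lambda\KL(\mu\sep\hat\mu)$ \cite{NWS,Chizat,GK}. As in \cite{GK}, we consider solutions of \eqref{eq:mmfld} that obey the dissipation identity $\frac d{dt}\cL(\mu_t)=-\lambda^2\FI_\phi(\mu_t\sep\hat\mu_t)$, and we do not study their existence for nonlinear $F$. Gr\"onwall's inequality then gives the following.

\begin{theorem}[{\cite[Theorem 3.2]{GK}}]\label{thm:GK}
If every $\hat\mu$ satisfies a mirror LSI with constant $\CLSI$, then $\cL(\mu_t)-\cL(\mu_*)\le e^{-2\CLSI\lambda t}(\cL(\mu_0)-\cL(\mu_*))$.
\end{theorem}

\subsection{The von Neumann Map and Wishart Laws}\label{sec:wishart}

Let $\Lambda(a,b)=\frac{a-b}{\log a-\log b}$ be the logarithmic mean, with $\Lambda(a,a)=a$. At $X=U\operatorname{diag}(x)U^\top\succ0$, the Hessian of $\vN$ is the Kubo--Mori metric \cite{Petz},
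\begin{equation}\label{eq:hess}
\nabla^2\vN(X)[H,H]=\int_0^\infty\Tr\big[(H(X+s\,\Id)^{-1})^2\big]ds=\sum_{i,j}\frac{(U^\top HU)_{ij}^2}{\Lambda(x_i,x_j)}.
\end{equation}
On the cone, the squared dual norm of a gradient is therefore
\[
\Gamma_+(g):=\sum_{i,j}\Lambda(x_i,x_j)(U^\top\nabla g\,U)_{ij}^2=\int_0^1\Tr\big[X^s\,\nabla g\,X^{1-s}\,\nabla g\big]ds .
\]
On $\X$ we abbreviate $\Gamma=\Gamma_{\vN}$. Since $\Lambda(a,b)\le\frac{a+b}2$,
\begin{equation}\label{eq:Gamma}
\Gamma(g)=\Gamma_+(g)-\langle\nabla g,\Sigma\rangle^2\le\Tr\big[\Sigma(\nabla g)^2\big]\le\|\nabla g\|_\op^2,
\end{equation}
where $\nabla g$ may be changed by any multiple of $\Id$. In particular, $\vN$ satisfies Assumption \ref{as:phi}.

For $B\succ0$, let $\omega_B\propto e^{-\langle B,X\rangle}dX$ on the cone, and let $\omega=\omega_\Id$. We use the following classical facts \cite[Chapter 3]{Muirhead}. The measure $\omega$ is the law of $X=\frac12\Xi\Xi^\top$, where $\Xi$ is a $d\times(d+1)$ standard Gaussian matrix, and $\omega_B$ is the law of $B^{-1/2}XB^{-1/2}$. The diagonal entries of $X$ are independent Gamma variables of shape $\frac{d+1}2$. We may write $X=U\operatorname{diag}(x)U^\top$ with $U$ Haar distributed on $\SO(d)$ and independent of $x$, which has law
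\begin{equation}\label{eq:eig}
\bar\omega(dx)\propto\prod_{j<k}(x_k-x_j)\,e^{-\sum_jx_j}dx\qquad\text{on }\{0<x_1<\dots<x_d\}.
\end{equation}
Finally, let $\nu$ be the uniform law on $\X$, and write $X=S\Sigma$ with $S=\Tr X$. Under $\omega_B$, the matrix $\Sigma$ has law $\nu_B\propto\langle B,\Sigma\rangle^{-n}\nu$. Given $\Sigma$, the trace $S$ is Gamma distributed with shape $n$ and rate $\langle B,\Sigma\rangle$.

\section{The Optimal Rate of MMFLD}

\subsection{A Lower Bound for Every Mirror Map}

\begin{theorem}\label{thm:lower}
Let $d\ge2$ and $M,\lambda>0$. There are a linear $F$ satisfying Assumption \ref{as:F} and an initial law $\mu_0\ne\mu_*$ with $\mu_0\le2\mu_*$ such that, for every $\phi$ satisfying Assumption \ref{as:phi} and every $t\ge0$,
\[
\cL(\mu_t)-\cL(\mu_*)\ge\frac14\exp\big(-18\lambda d^2e^{-\Psi/20}\,t\big)\big(\cL(\mu_0)-\cL(\mu_*)\big).
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. The instance is fixed before $\phi$ is chosen, so the bound also covers mirror maps tailored to the objective.

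\subsection{The von Neumann Map Attains the Bound}

Our main technical result is the following inequality.

\begin{theorem}\label{thm:wishart}
There is a universal constant $c_0>0$ such that for every $d\ge2$ and every $g$,
\begin{equation}\label{eq:main}
\Ent_\omega(g^2)\le\frac2{c_0}\,\E_\omega\int_0^1\Tr\big[X^s\,\nabla g\,X^{1-s}\,\nabla g\big]ds .
\end{equation}
More generally, if $0\prec\beta\,\Id\preceq B\preceq\beta'\,\Id$, then $\omega_B$ and $\nu_B$ satisfy mirror LSIs for $\vN$ with constants $c_0\beta$ and $c_0d^2\beta/(2\beta')$, respectively. In particular, the uniform law on the spectraplex has constant $c_0d^2/2$.
\end{theorem}

The first of these constants cannot exceed the least eigenvalue of $B$. To see this, test the Poincar\'e inequality with $v^\top Xv$ for a corresponding eigenvector $v$. A perturbation argument now gives the counterpart of Theorem \ref{thm:lower}; see Appendix \ref{app:upper}.

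\begin{theorem}\label{thm:upper}
Let $\phi=\vN$. Under Assumption \ref{as:F}, every $\hat\mu$ satisfies a mirror LSI with constant $cd^2e^{-C\Psi}$. Hence
\[
\cL(\mu_t)-\cL(\mu_*)\le\exp\big(-2c\lambda d^2e^{-C\Psi}\,t\big)\big(\cL(\mu_0)-\cL(\mu_*)\big).
\]
The same holds if the Lipschitz condition is weakened to $\Gamma(\frac{\delta F(\mu)}{\delta\mu})\le M^2$.
\end{theorem}

Thus there are three regimes. For $\lambda\ge M/d$ the optimal rate is $\Theta(\lambda d^2)$. For $M/d^2\le\lambda\le M/d$ it loses a factor $\exp(\Theta(M^2/(\lambda d)^2))$. Only for $\lambda\lesssim M/d^2$ is the familiar Holley--Stroock loss $\exp(\Theta(M/\lambda))$ of the right order.

\subsection{Mean Matching and the Particle System}

Structured objectives can keep the rate $\lambda d^2$ at much lower temperatures. The spectraplex experiment in \cite[Section 5.2]{GK} uses
\begin{equation}\label{eq:matching}
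F(\mu)=\frac12\|\E_\mu\Sigma-\Sigma^*\|_{\mathsf F}^2+\frac\gamma2\E_\mu\|\Sigma\|_{\mathsf F}^2,\qquad\Sigma^*\in\overline\X .
\end{equation}
The stationary law of its $N$-particle system is $\mu_*^{(N)}\propto\exp(-\frac N\lambda F(\frac1N\sum_i\delta_{\Sigma_i}))$. On $\X^N$, the form $\Gamma$ is summed over the particles.

\begin{theorem}\label{thm:matching}
Let $F$ be given by \eqref{eq:matching} with $\gamma\in[0,1]$.
\begin{enumerate}
\item[(i)] If $\phi=\vN$ and $\lambda\ge C/d^2$, then every $\hat\mu$, and $\mu_*^{(N)}$ for every $N\ge1$, satisfies a mirror LSI with constant $cd^2$.
\item[(ii)] Let $d\ge3$, $\gamma=0$, $\Sigma^*=\operatorname{diag}(\frac12,\frac12,0,\dots,0)$ and $\lambda\le1/(2d^2)$. For every $\phi$ satisfying Assumption \ref{as:phi}, the mirror LSI constant of the proximal Gibbs distribution $\hat\nu$ is at most $4(d+2)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:matching}. Part (i) verifies the mirror version of Assumption 4 of \cite{GK}, as well as their Assumption 8. At $\lambda\asymp d^{-2}$, a bounded perturbation argument would lose a factor exponential in $d^2$ in the worst case.

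\section{Log-Sobolev Analysis for the Wishart Law}\label{sec:analysis}

We prove \eqref{eq:main} by conditioning on the spectrum. For $i\ne j$, let $R_{ij}$ be the left-invariant vector field on $\SO(d)$ generated by $e_ie_j^\top-e_je_i^\top$. It rotates the $i$th and $j$th eigenvectors into each other. For $g=g(U\operatorname{diag}(x)U^\top)$ we have $\partial_{x_i}g=(U^\top\nabla g\,U)_{ii}$ and $R_{ij}g=2(x_j-x_i)(U^\top\nabla g\,U)_{ij}$. Hence
\begin{equation}\label{eq:split}
\Gamma_+(g)=\sum_ix_i(\partial_{x_i}g)^2+\frac1{2d}\sum_{i<j}\frac{(R_{ij}g)^2}{r_{ij}},\qquad r_{ij}:=(y_j-y_i)\log\frac{y_j}{y_i},\quad y_i:=\frac{x_i}d .
\end{equation}
The first sum is handled by the Gaussian LSI. The ordered singular values $\sqrt{2x_i}$ form a $1$-Lipschitz function of $\Xi$, so
\begin{equation}\label{eq:eiglsi}
\Ent_{\bar\omega}(f^2)\le4\bar\cE(f),\qquad\bar\cE(f):=\E_{\bar\omega}\sum_ix_i(\partial_{x_i}f)^2 .
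\end{equation}
The LSI for Haar measure would handle the second sum if the $r_{ij}$ were bounded by a constant. However, $r_{1d}$ is unbounded, and it is of order $\log d$ even for a typical spectrum, where $y_i\asymp(i/d)^2$.

\subsection{Path Comparison on the Orthogonal Group}

We replace a slow rotation $R_{ik}$ by the commutator $[R_{ij},R_{jk}]$. Fisher informations cannot be compared in this way directly, because a commutator is of second order. The comparison becomes possible after integrating along the heat flow.

Let $\rho$ be a smooth positive probability density on $\SO(d)$, and let $\rho_t=e^{t\Delta}\rho$ with $\Delta=\sum_{i<j}R_{ij}^2$. For an unordered pair $e$ of distinct indices, put
\[
\sI_e(t)=\int\rho_t(R_e\log\rho_t)^2\,dU,\qquad\sI_e=\sI_e(0),\qquad\sJ_e=\int_0^{1/d}\sI_e(t)\,dt .
\]

\begin{lemma}[Path comparison]\label{lem:path}
The following hold.
\begin{enumerate}
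\item[(i)] $\int\rho\log\rho\,dU\le4\sum_e\sJ_e$.
\item[(ii)] $\sJ_e\le\frac12\log(1+2\sI_e/d)\le\sI_e/d$.
\item[(iii)] There are numbers $h_{e,e'}\ge0$ with $\sum_eh_{e,e'}\le\frac12\sI_{e'}$ such that, for all distinct $i,j,k$,
\[
\sJ_{ik}\le\frac{\sI_{ij}+\sI_{jk}}d+\sqrt{\frac{\sI_{ij}\,h_{ik,jk}}d}+\sqrt{\frac{\sI_{jk}\,h_{ik,ij}}d}.
\]
\end{enumerate}
\end{lemma}

We will average (iii) over $j$ with weights proportional to $1/j$. This spreads the cost over about $\log(d/i)$ dyadic scales, which cancels the logarithms in $r_{ij}$ and $r_{jk}$. Pairs for which the spectrum is atypical are treated by (ii), at the price of an additive defect.

\subsection{A Defective Inequality for Each Spectrum}

Fix $K\ge3$, and let $\ell_i=1+\log(d/i)$ and $L_i=1+\log_+(1/y_i)$. Call an index $i$ \emph{small} if $L_i>K\ell_i$, and call $k$ \emph{large} if $y_k>K$. Let $j_*$ be the largest $j\le d/2$ with $y_j>K(j/d)^2$, or $0$ if there is none. Define
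\[
\delta_1=8d\sum_{i\text{ small}}\log L_i,\qquad\delta_2=16d\sum_{k\text{ large}}\log y_k,\qquad\delta_3=32j_*^2\log K .
\]

\begin{proposition}\label{prop:fixed}
For every spectrum $0<x_1<\dots<x_d$ and every $\rho$ as above,
\[
\int\rho\log\rho\,dU\le\frac{320K^3}d\sum_e\frac{\sI_e}{r_e}+\delta_1+\delta_2+\delta_3 .
\]
\end{proposition}

The eigenvalue part of \eqref{eq:split} pays for the defect.

\begin{proposition}\label{prop:defect}
There is a universal $K$ such that for all $d\ge2$ and all bounded Lipschitz $f$,
\[
\E_{\bar\omega}\big[(\delta_1+\delta_2+\delta_3)f^2\big]\le9\bar\cE(f)+\tfrac12\E_{\bar\omega}f^2 .
\]
\end{proposition}

The terms $\delta_2$ and $\delta_3$ are controlled by exponential moments. A single tiny eigenvalue slows $d-1$ rotations but is only polynomially unlikely, so for $\delta_1$ we use a Hardy inequality instead. The two propositions give an LSI with defect $\frac12$, and a defect below $\log2$ can be removed. The full proofs are in Appendices \ref{app:path}--\ref{app:wishart}.

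\section{Conclusion}

Among normalized mirror maps on the spectraplex, the von Neumann entropy gives the best worst-case rate for MMFLD, up to universal constants in the prefactor and the exponent. We have not optimized these constants, and our value of $c_0$ is very small. All of our results concern continuous time. It remains open to find a time discretization with matching guarantees, and to determine the LSI constant for \eqref{eq:matching} when $\lambda\ll d^{-2}$. It would also be interesting to know whether \eqref{eq:main} survives when $\Lambda$ is replaced by the harmonic mean, which would cover all monotone metrics of \cite{Petz}.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Functional inequalities for mirror maps.} Mirror Poincar\'e and log-Sobolev inequalities enter the analysis of sampling in \cite{Chewi,Jiang}. Explicit LSIs are known for the entropic map on the simplex and the interval \cite{Stannat,Furioli}. Kolesnikov \cite{Kolesnikov} and Klartag \cite{Klartag} proved curvature bounds for Hessian metrics that transport one log-concave measure to another. Capdeville, Kim and Pal \cite{CKP} give Lyapunov criteria on $\mathbb R^d$, without explicit dependence on the dimension. For $\omega$, the Gaussian LSI directly gives \eqref{eq:main} with the larger integrand $\Tr[X(\nabla g)^2]$; see \cite{Bailly} for a recent LSI for Wishart laws obtained from Gaussian and Gamma factors. Theorem \ref{thm:wishart} strengthens the Gaussian consequence, up to its constant. Uniform-in-$N$ LSIs for convex energies in the Euclidean setting are due to \cite{CNZ,Wang}.

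\paragraph{Sources of the techniques.} Lemma \ref{lem:path} combines the idea of path comparison \cite{DSC} with the use of commutators and dissipated Fisher information in hypoelliptic estimates \cite{Villani}. Subelliptic LSIs on groups such as $\SO(3)$ and $\SO(4)$ are obtained by tensorization and projection in \cite{GL,BGS}. Here we need the correct order in $d$ on $\SO(d)$, with inhomogeneous weights. The tail bound \eqref{eq:tail} is a version of an estimate of Szarek \cite{Szarek}, which we derive by a change of variables in the manner of \cite{Johansson}. Lemma \ref{lem:perturb} is a quantitative form of the perturbation theorem of Aida and Shigekawa \cite{AS}; see also \cite{CG}. We prove it only because we need to track the constant. Theorem \ref{thm:lower} uses the classical double-well test function, and its non-explosion argument follows \cite{Klartag}.

\section{Properties of the Mirror LSI}

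Lemmas \ref{lem:standard}--\ref{lem:perturb} hold for the squared gradient $\Gamma$ of any Riemannian metric. We often use the entropy inequality
\begin{equation}\label{eq:DV}
\E_\sigma h\le\KL(\sigma\sep\pi)+\log\E_\pi e^h .
\end{equation}

\begin{lemma}[{\cite[Chapter 5]{BGL}}]\label{lem:standard}
Suppose $\pi$ satisfies an LSI with constant $\alpha$.
\begin{enumerate}
\item[(i)] $\Var_\pi g\le\alpha^{-1}\E_\pi\Gamma(g)$, and $\pi^{\otimes N}$ satisfies an LSI with constant $\alpha$.
\item[(ii)] (Holley--Stroock) The law proportional to $e^{-W}\pi$ satisfies an LSI with constant $\alpha e^{-(\sup W-\inf W)}$.
\item[(iii)] (Herbst) If $q\ge0$ and $\Gamma(q)\le L^2$, then $q$ is integrable and $\E_\pi\exp\big(cq^2/((\E_\pi q)^2+L^2/\alpha)\big)\le2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Tightening]\label{lem:tight}
Suppose $\Ent_\pi(g^2)\le a\E_\pi\Gamma(g)+b\E_\pi g^2$ for all $g$. Suppose also that $\E_\pi f^2\le a'\E_\pi\Gamma(f)$ whenever $f\ge0$ and $\pi(f=0)\ge\frac12$. Then $\Ent_\pi(g^2)\le(a+(b+2)a')\E_\pi\Gamma(g)$. If $b<\log2$, the second hypothesis follows from the first with $a'=a/(\log2-b)$.
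\end{lemma}

\begin{proof}
Apply the second hypothesis to the positive and negative parts of $g$ minus a median. This gives $\Var_\pi g\le a'\E_\pi\Gamma(g)$. The first claim now follows from Rothaus' inequality $\Ent_\pi(g^2)\le\Ent_\pi((g-\E_\pi g)^2)+2\Var_\pi g$ \cite[Lemma 5.1.4]{BGL}. For the last claim, Jensen's inequality gives $\Ent_\pi(f^2)\ge(\log2)\E_\pi f^2$ when $\pi(f=0)\ge\frac12$.
\end{proof}

\begin{lemma}[Perturbation]\label{lem:perturb}
Let $\pi$ satisfy an LSI with constant $\alpha$. Let $W$ be bounded and locally Lipschitz, with $\log\E_\pi e^{2\Gamma(W)/\alpha}\le b$ for some $b\ge1$. Then $\mu\propto e^{-W}\pi$ satisfies an LSI with constant $\alpha e^{-Cb}$, and $\KL(\mu\sep\pi)\le b$.
\end{lemma}

\begin{proof}
Rescale $\Gamma$ so that $\alpha=1$, and shift $W$ so that $\E_\pi e^{-W}=1$. For a probability measure $\sigma=f^2\mu$, the LSI and \eqref{eq:DV} give
\[
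\KL(\sigma\sep\pi)\le4\E_\mu\Gamma(f)+\E_\sigma\Gamma(W)\le4\E_\mu\Gamma(f)+\tfrac12\big(\KL(\sigma\sep\pi)+b\big).
\]
Therefore
\begin{equation}\label{eq:pert}
\KL(\sigma\sep\pi)\le8\E_\mu\Gamma(f)+b ,
\end{equation}
and $f=1$ gives the last claim.

For $\pi_s\propto e^{sW}\pi$ with $|s|\le1$, the same two inequalities give $\KL(\pi_s\sep\pi)\le\frac{s^2}4(\KL(\pi_s\sep\pi)+b)$, so $\KL(\pi_s\sep\pi)\le s^2b/3$. The derivative of $s^{-1}\log\E_\pi e^{sW}$ is $s^{-2}\KL(\pi_s\sep\pi)$. Integrating over $[-1,1]$ yields $\E_\pi e^W\le e^b$. By \eqref{eq:DV} and \eqref{eq:pert}, we obtain the defective LSI
\[
\Ent_\mu(f^2)=\KL(\sigma\sep\pi)+\E_\sigma W\le2\KL(\sigma\sep\pi)+b\le16\E_\mu\Gamma(f)+3b .
\]

By Lemma \ref{lem:tight}, it remains to show that $\E_\mu\Gamma(f)\ge e^{-Cb}$ when $f\ge0$, $\E_\mu f^2=1$ and $\mu(f=0)\ge\frac12$. We may assume $\E_\mu\Gamma(f)\le1$. Data processing gives $\sigma'(A)\log\frac1{\pi(A)}\le\KL(\sigma'\sep\pi)+\log2$ for every law $\sigma'$ and event $A$. Apply this to $\sigma(f\ge\frac12)\ge\frac34$ and to $\mu(f=0)\ge\frac12$. By \eqref{eq:pert}, both events have $\pi$-measure at least $p:=e^{-14b}$.

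Let $R=60b$ and $h=\min\{2f,1\}\min\{1,e^{(R-W)/2}\}$. Since $\pi(W>R)\le e^{b-R}\le p/2$, we have $\pi(h=1)\ge p/2$ and $\pi(h=0)\ge p$. Also $\E_\pi\Gamma(W)^2\le e^b$. The Poincar\'e and Cauchy--Schwarz inequalities give
\[
\frac{p^2}2\le\Var_\pi h\le8e^R\E_\mu\Gamma(f)+\frac12\E_\pi\big[\Gamma(W)1_{W>R}\big]\le8e^R\E_\mu\Gamma(f)+\frac12e^{b-R/2}.
\]
The last term is at most $p^2/4$, which proves the required bound.
\end{proof}

\begin{example}[Strong convexity does not suffice]\label{ex:logdet}
The map $\phi=-\log\det$ satisfies Assumption \ref{as:phi}, and $\nu$ satisfies a Euclidean LSI, but $\nu$ satisfies no mirror LSI for $\phi$.
\end{example}

\begin{proof}
On $\X$ we have $x_ix_j\le\Lambda(x_i,x_j)$, so $\nabla^2\phi\succeq\nabla^2\vN$. The uniform law on a bounded convex set satisfies a Euclidean LSI. Since $|H_{11}|\le\Sigma_{11}\|\Sigma^{-1/2}H\Sigma^{-1/2}\|_{\mathsf F}$, the function $q=-\log\Sigma_{11}$ has $\Gamma_\phi(q)\le1$. But $\Sigma_{11}$ has a Beta law, so the tail of $q$ decays only exponentially. By Lemma \ref{lem:standard}(iii), no mirror LSI holds.
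\end{proof}

\section{Deferred Proofs}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\paragraph{The instance.} Let $\theta=M/\lambda$, $p=\lfloor d/2\rfloor$ and $\tau(\Sigma)=\sum_{i\le p}(\Sigma_{ii}-\Sigma_{p+i,p+i})$. Then $\|\nabla\tau\|_\op=1$, and $\tau$ has a symmetric law under $\nu$. Take
\[
F(\mu)=\E_\mu V,\qquad V=-\lambda\log\cosh(\theta\tau),\qquad g=\tanh(\theta\tau),\qquad\mu_0=(1+g)\mu_* .
\]
Assumption \ref{as:F} holds, with $\mu_*=Z^{-1}\cosh(\theta\tau)\nu$ and $Z=\E_\nu\cosh(\theta\tau)$. By symmetry $\E_{\mu_*}g=0$, so $\mu_0$ is a probability measure. Assumption \ref{as:phi} gives $\Gamma_\phi(g)\le\theta^2/\cosh^4(\theta\tau)$, so $\E_{\mu_*}\Gamma_\phi(g)\le\theta^2/Z$. Since $g^2=1-1/\cosh^2(\theta\tau)$, we also have $\E_{\mu_*}g^2\ge1-1/Z$. Hence
\begin{equation}\label{eq:rayleigh}
r:=\frac{\E_{\mu_*}\Gamma_\phi(g)}{\E_{\mu_*}g^2}\le\frac{\theta^2}{Z-1}.
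\end{equation}

\paragraph{The normalizing constant.} Under $\omega$, the variable $S\tau(\Sigma)$ is a difference of two independent Gamma variables of shape $a=p(d+1)/2\ge n/3$. Its moment generating function is $(1-s^2)^{-a}$. The trace $S$ is independent of $\Sigma$ and has shape $n$, so dividing moments gives
\[
Z=\sum_{m\ge0}\ \prod_{j=0}^{m-1}\frac{\theta^2(a+j)}{(j+1)(n+2j)(n+2j+1)} .
\]
Keep the terms $m=0$ and $m=k+1$, where $k=\lfloor\Psi/20\rfloor$. We have $3(a+j)\ge n+2j$ and $n+1\le d^2$. Thus the factor $j=0$ is at least $\theta^2/(3d^2)$. Each factor with $1\le j\le k$ is at least $\theta^2/(6k(d^2+2k))\ge e$, because $kd^2\le\theta^2/20$ and $k\le\theta/20$. Therefore $Z-1\ge\theta^2e^k/(3d^2)$, and \eqref{eq:rayleigh} gives $r\le9d^2e^{-\Psi/20}$.

\paragraph{The dynamics.} Identify the dual space with the traceless matrices. There $\phi^*$ is finite and coercive, since $\X$ is bounded and $\Id/d$ is an interior point. The generator of $Y_t$ applied to $\phi^*$ equals $-\langle\Sigma-\Id/d,\nabla V\rangle+\lambda(n-1)\le2M+\lambda n$, so \eqref{eq:mmfld} does not explode. Its semigroup $P_t$ is the symmetric semigroup of the closure of the form $\lambda\E_{\mu_*}\Gamma_\phi$ on $C_c^\infty(\X)$. As $P_t1=1$, the constant $1$ belongs to the form domain and has zero energy. Multiplying $g$ by compactly supported approximations of $1$ shows that $g$ also belongs to the domain.

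By the spectral theorem and Jensen's inequality, $\E_{\mu_*}(P_tg)^2\ge e^{-2\lambda rt}\E_{\mu_*}g^2$. The density $\mu_t/\mu_*=1+P_tg$ takes values in $[0,2]$, where $h\log h-h+1\ge(h-1)^2/4$. Hence
\[
\KL(\mu_t\sep\mu_*)\ge\tfrac14e^{-2\lambda rt}\E_{\mu_*}g^2\ge\tfrac14e^{-2\lambda rt}\KL(\mu_0\sep\mu_*).
\]
For linear $F$ we have $\cL(\mu)-\cL(\mu_*)=\lambda\KL(\mu\sep\mu_*)$, which finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:path}}\label{app:path}

(i) In the bi-invariant metric for which the $R_{ij}$, $i<j$, are orthonormal, $\SO(d)$ has Ricci curvature $(d-2)/2$. By the Bakry--\'Emery criterion \cite{BGL}, the entropy of $\rho_t$ decays at rate at least $d-2\ge d/3$ when $d\ge3$. For $d=2$ the group is the unit circle, where the rate is $2$. The entropy lost by time $1/d$ equals $\sum_e\sJ_e$, and it is at least a fraction $1-e^{-1/3}\ge\frac14$ of the initial entropy.

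(ii) Let $u=\log\rho_t$ and $H_{e,e'}(t)=\int\rho_t(R_eR_{e'}u)^2$. The Casimir operator $\Delta$ commutes with $R_{e'}$, so $v=R_{e'}\rho_t$ also solves the heat equation. Integrating the identity $(\partial_t-\Delta)(v^2/\rho_t)=-2\rho_t\sum_e(R_e(v/\rho_t))^2$ gives
\begin{equation}\label{eq:dissip}
\sI_{e'}'(t)=-2\sum_eH_{e,e'}(t).
\end{equation}
Integration by parts gives $\sI_e(t)=-\int\rho_tR_e^2u$, so $\sI_e(t)^2\le H_{e,e}(t)$. Thus $\sI_e'(t)\le-2\sI_e(t)^2$, and $\sI_e(t)\le\sI_e/(1+2t\sI_e)$. Integrating over $[0,1/d]$ proves (ii).

(iii) Put $h_{e,e'}=\int_0^{1/d}H_{e,e'}(t)dt$. Then $\sum_eh_{e,e'}\le\frac12\sI_{e'}$ by \eqref{eq:dissip}. The fields $P=R_{ij}$, $Q=R_{jk}$, $Z=R_{ik}$ satisfy $[P,Q]=Z$, $[Q,Z]=P$ and $[Z,P]=Q$. Integrating by parts and then commuting, we find
\begin{align*}
\sI_{ik}(t)&=\int(PQ\rho_t-QP\rho_t)\,Zu=\int\rho_t\,(Pu\cdot QZu-Qu\cdot PZu)\\
&=\sI_{ij}(t)+\sI_{jk}(t)+\int\rho_t\,(Pu\cdot ZQu-Qu\cdot ZPu).
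\end{align*}
Each $\sI_e(t)$ is nonincreasing by \eqref{eq:dissip}, so
\[
\sI_{ik}(t)\le\sI_{ij}+\sI_{jk}+\sqrt{\sI_{ij}H_{ik,jk}(t)}+\sqrt{\sI_{jk}H_{ik,ij}(t)} .
\]
Integrate over $[0,1/d]$ and apply Cauchy--Schwarz in $t$. \qed

\subsection{Proof of Proposition \ref{prop:fixed}}

Write $\tilde\sI_e=\sI_e/r_e$, $\tilde h_{e,e'}=h_{e,e'}/r_{e'}$ and $D=\sum_e\tilde\sI_e$, so that $\sum_{e,e'}\tilde h_{e,e'}\le D/2$. The sequence $L_i$ is nonincreasing. For $i<k$ we have $\log(y_k/y_i)\le\log_+y_k+L_i-1\le\max\{1,y_k\}L_i$, and hence
\begin{equation}\label{eq:r}
r_{ik}\le y_k\max\{1,y_k\}L_i .
\end{equation}
Call $i$ \emph{isolated} if $i^{1/4}d^{3/4}\le j_*$. Call a pair $i<k$ \emph{regular} if $i$ is neither small nor isolated and $k$ is not large. We bound $\sum\sJ_{ik}$ over three classes of pairs.

\paragraph{Regular pairs with $i\le d/4096$.} Let $\mathcal R_i$ be the set of integers in $[i^{1/4}d^{3/4},d/2]$. All of them exceed $i$, and
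\[
\sum_{j\in\mathcal R_i}\frac1j\ge\frac14\log\frac di-\log4\ge\frac1{12}\log\frac di\ge\frac{\ell_i}{14}.
\]
So the probability weights $p_{ij}\propto1/j$ on $\mathcal R_i$ satisfy $p_{ij}\le14/(j\ell_i)$. As $i$ is not isolated, $y_j\le K(j/d)^2$ for all $j\in\mathcal R_i$. By \eqref{eq:r}, $r_{ij}\le K^3(j/d)^2\ell_i$, and $r_{jk}\le K^3\ell_i$ for $j\ne k$. With $\kappa=14K^3$, the factors $\ell_i$ cancel and we obtain
\[
p_{ij}r_{ij}\le\frac{\kappa j}{d^2},\qquad p_{ij}r_{jk}\le\frac\kappa j,\qquad p_{ij}\sqrt{r_{ij}r_{jk}}\le\frac\kappa d .
\]
For $j\ne k$, Lemma \ref{lem:path}(iii) and the AM--GM inequality now give
\[
p_{ij}\sJ_{ik}\le\frac\kappa d\Big(\frac3{2d}\tilde\sI_{ij}+\frac3{2j}\tilde\sI_{jk}+\frac12\tilde h_{ik,jk}+\frac12\tilde h_{ik,ij}\Big).
\]
For $j=k$, Lemma \ref{lem:path}(ii) gives this bound with only the first term.

We sum over all triples $(i,j,k)$. For fixed $i<j$ there are at most $d$ choices of $k$, so the first terms in the bracket add up to at most $\frac32D$. For each ordered pair $(j,k)$ there are fewer than $j$ choices of $i$, so the second terms add up to at most $3D$. Each of $(\{i,k\},\{j,k\})$ and $(\{i,k\},\{i,j\})$ determines the triple, so the last two terms contribute at most $D/4$ each. The total for this class is at most $5\kappa D/d=70K^3D/d$.

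\paragraph{Regular pairs with $i>d/4096$.} Here $\ell_i\le10$, so $r_{ik}\le10K^3$ by \eqref{eq:r}. Lemma \ref{lem:path}(ii) gives $\sJ_{ik}\le10K^3\tilde\sI_{ik}/d$.

\paragraph{Irregular pairs.} We have $1+2\sI_{ik}/d\le\max\{1,r_{ik}\}(1+2\tilde\sI_{ik}/d)$. Lemma \ref{lem:path}(ii) and \eqref{eq:r} therefore give
\[
\sJ_{ik}\le\tilde\sI_{ik}/d+\varepsilon_{ik},\qquad\varepsilon_{ik}:=\log_+y_k+\tfrac12\log L_i .
\]
Let $a_k=1_{\{k\text{ large}\}}\log y_k$. If $i$ is small, then $\log L_i\ge\log K$, so $\varepsilon_{ik}\le a_k+2\log L_i$. If $i$ is not small, then $\frac12\log L_i\le\ell_i\log K$. In that case either $k$ is large and $\varepsilon_{ik}\le2\ell_ia_k$, or $k$ is not large, $i$ is isolated, and $\varepsilon_{ik}\le2\ell_i\log K$.

Now $\sum_{i\le d}\ell_i\le2d$. Isolated indices satisfy $i\le j_*^4/d^3$, and $\ell_i\le2\sqrt{d/i}$, so the sum of $\ell_i$ over them is at most $4j_*^2/d$. It follows that
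\[
\sum_{\text{irregular pairs}}\varepsilon_{ik}\le2d\sum_{i\text{ small}}\log L_i+4d\sum_ka_k+8j_*^2\log K=\frac{\delta_1+\delta_2+\delta_3}4 .
\]
Adding the three classes gives $\sum_e\sJ_e\le80K^3D/d+\frac14(\delta_1+\delta_2+\delta_3)$. Lemma \ref{lem:path}(i) completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:defect}}

All expectations are under $\bar\omega$, and we assume $K\ge384^2$.

\paragraph{Small eigenvalues.} Let $n_i=i(i+1)/2$ and $u_i=\sqrt{n_i/(4dx_i)}$. We first prove the Hardy inequality
\begin{equation}\label{eq:hardy}
\E\Big[\frac{n_i}4(u_i-1)_+f^2\Big]\le\bar\cE(f)+\frac12\E f^2 .
\end{equation}
Fix $i$ and $\epsilon>0$. Put $z=d\cdot x_i$, $u=\sqrt{n_i/(4(z+\epsilon))}$ and $\eta(z)=(u-1)_+$. The vector field $b_j=\eta(z)\min\{x_j,x_i\}$ is bounded, Lipschitz, and tangent to each face of the chamber in \eqref{eq:eig}. Its divergence with respect to $\bar\omega$ is
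\[
\operatorname{div}_{\bar\omega}b=\sum_j\partial_{x_j}b_j+\sum_{j<k}\frac{b_k-b_j}{x_k-x_j}-\sum_jb_j\ge n_i\eta+z\eta'-z\eta .
\]
Indeed, the first sum equals $i\eta+z\eta'$. In the second, each pair $j<k\le i$ contributes $\eta$, and the other terms are nonnegative. Moreover $\sum_jb_j^2/x_j\le z\eta^2$, so integration by parts gives
\[
\E[f^2\operatorname{div}_{\bar\omega}b]=-2\E[f\,b\cdot\nabla f]\le\bar\cE(f)+\E[z\eta^2f^2].
\]
Where $u>1$, we have $z\eta'\ge-u/2=-(\eta+1)/2$ and $z\eta(1+\eta)=zu\eta\le n_i\eta/4$. Since $n_i\ge1$, it follows that $\operatorname{div}_{\bar\omega}b-z\eta^2\ge n_i\eta/4-\frac12$ almost everywhere. Letting $\epsilon\downarrow0$ proves \eqref{eq:hardy}.

If $i$ is small, then $x_i=de^{1-L_i}$ and $\ell_i\le L_i/12$. Using $i=de^{1-\ell_i}$ and $n_i\ge i^2/2$, we get $u_i\ge\frac12e^{L_i/2-\ell_i}\ge2$ and
\[
\frac{n_i}4(u_i-1)\ge\frac{d^2}{32}e^{L_i/2-3\ell_i}\ge\frac{d^2}{32}e^{L_i/4}.
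\]
Hence $\delta_1\le\frac{\epsilon_K}d\sum_i\frac{n_i}4(u_i-1)_+$, where $\epsilon_K=256\sup_{L\ge K}e^{-L/4}\log L\le\frac13$. By \eqref{eq:hardy},
\begin{equation}\label{eq:d1}
\E[\delta_1f^2]\le\bar\cE(f)+\tfrac16\E f^2 .
\end{equation}

\paragraph{Large eigenvalues.} The function $T=(\sum_k(\sqrt{2x_k}-6\sqrt d)_+^2)^{1/2}$ is $1$-Lipschitz in $\Xi$. It vanishes with probability at least $\frac12$, because $\E\|\Xi\|_\op\le\sqrt d+\sqrt{d+1}\le3\sqrt d$ \cite{Vershynin}. Gaussian concentration about the median gives $\Pr(T>t)\le e^{-t^2/2}$, so $\E e^{sT^2}\le(1-2s)^{-1}$ for $0\le s<\frac12$. Every $x_k\ge72d$ contributes at least $x_k/2$ to $T^2$. Therefore
\[
\delta_2\le\frac{16\log K}K\sum_{k\text{ large}}x_k\le\frac{32\log K}K\,T^2,
\]
and $\E e^{\delta_2}\to1$ as $K\to\infty$, uniformly in $d$.

\paragraph{The index $j_*$.} We claim that for $1\le j\le d/2$ and $t=Kj^2/d$,
\begin{equation}\label{eq:tail}
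\Pr(x_j>t)\le2e^{-td/10^4}=2e^{-Kj^2/10^4}.
\end{equation}
If $t\ge72d$, then $x_j>t$ forces $T^2>td/4$, which has probability at most $e^{-td/8}$. So assume $t<72d$.

For $s>0$, put $a_k=s/(x_k+s)$ and $m(s)=\sum_ka_k$. For $\theta>-1$, the map $x\mapsto x+\theta sx/(x+s)$ is an increasing bijection of $(0,\infty)$. Its difference quotient at $x_k,x_l$ is $1+\theta a_ka_l$. Applying this change of variables to every coordinate in \eqref{eq:eig} gives
\[
\E\Big[e^{-\theta s(d-m(s))}\prod_{k\le l}(1+\theta a_ka_l)\Big]=1 .
\]
Note that $\frac12m(s)^2\le\sum_{k\le l}a_ka_l\le m(s)^2$, and that $1+v\ge2^v$ and $1-v/2\ge e^{-v}$ on $[0,1]$. The choices $\theta=1$ and $\theta=-\frac12$ thus give
\[
\E\,2^{m(s)^2/2}\le e^{sd},\qquad\E\exp\Big(\frac s2(d-m(s))-m(s)^2\Big)\le1 .
\]
By Markov's inequality,
\begin{equation}\label{eq:m}
\Pr\big(m(s)>3\sqrt{sd}\big)\le e^{-2sd}\quad(s>0),\qquad\Pr\big(m(s)\le\tfrac14\sqrt{sd}\big)\le e^{-sd/4}\quad(0<s\le d).
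\end{equation}
Take $s=t/48^2\le d$, so that $j\le\frac18\sqrt{sd}$. If $x_j>t$ and $m(t)\le3\sqrt{td}$, then
\[
m(s)\le j+\sum_{k\ge j}\frac s{x_k}\le j+\frac{2s}t\,m(t)\le\frac14\sqrt{sd}.
\]
So \eqref{eq:tail} follows from the first bound in \eqref{eq:m} at $t$ and the second at $s$. Consequently
\[
\E e^{\delta_3}\le1+2\sum_{j\ge1}\exp\big(j^2(32\log K-K/10^4)\big),
\]
which also tends to $1$ as $K\to\infty$, uniformly in $d$.

\paragraph{Choice of $K$.} Fix a universal $K$ with $\E e^{\delta_2},\E e^{\delta_3}\le e^{1/6}$. By \eqref{eq:DV} and \eqref{eq:eiglsi}, $\E[\delta_lf^2]\le4\bar\cE(f)+\frac16\E f^2$ for $l=2,3$. Adding \eqref{eq:d1} proves the proposition. \qed

\subsection{Proof of Theorem \ref{thm:wishart}}\label{app:wishart}

\paragraph{The measure $\omega$.} We first show that
\begin{equation}\label{eq:defective}
\Ent_\omega(g^2)\le2560K^3\,\E_\omega\Gamma_+(g)+\tfrac12\E_\omega g^2 .
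\end{equation}
The cutoffs $\chi_k=(1-(\Tr X-\log\det X)/k)_+$ have compact support in the cone and increase to $1$. On their support, $x_i\ge e^{-k}$ and $\Gamma_+(\chi_k)\le k^{-2}\sum_i(x_i+1/x_i)$. By \eqref{eq:eig}, $\E_\omega\Gamma_+(\chi_k)=O(1/k)$ for fixed $d$. After replacing $g$ by $\chi_k|g|$, mollifying and adding a small constant, we may therefore assume that $g$ is smooth, positive, and constant outside a compact set.

Let $f(x)^2=\int g(x,U)^2dU$ and $\rho_x=g(x,\cdot)^2/f(x)^2$. The chain rule for entropy reads
\[
\Ent_\omega(g^2)=\Ent_{\bar\omega}(f^2)+\E_{\bar\omega}\Big[f^2\int\rho_x\log\rho_x\,dU\Big].
\]
For $\rho=\rho_x$ we have $f^2\sI_e=4\int(R_eg)^2dU$. By \eqref{eq:eiglsi} and Propositions \ref{prop:fixed} and \ref{prop:defect},
\[
\Ent_\omega(g^2)\le13\bar\cE(f)+2560K^3\,\E_\omega\Big[\frac1{2d}\sum_e\frac{(R_eg)^2}{r_e}\Big]+\frac12\E_\omega g^2 .
\]
Cauchy--Schwarz gives $\bar\cE(f)\le\E_\omega\sum_ix_i(\partial_{x_i}g)^2$, so \eqref{eq:defective} follows from \eqref{eq:split}. Since $\frac12<\log2$, Lemma \ref{lem:tight} yields \eqref{eq:main}.

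\paragraph{The measure $\omega_B$.} Let $\Phi(X)=B^{-1/2}XB^{-1/2}$. The function $P\mapsto\Tr[(HP)^2]$ is increasing on positive semidefinite matrices. By \eqref{eq:hess} and $B\succeq\beta\,\Id$,
\[
\nabla^2\vN(\Phi X)[\Phi H,\Phi H]=\int_0^\infty\Tr\big[(H(X+sB)^{-1})^2\big]ds\le\frac1\beta\nabla^2\vN(X)[H,H].
\]
Thus $\Gamma_+(g\circ\Phi)\le\beta^{-1}\Gamma_+(g)\circ\Phi$. Since $\Phi$ maps $\omega$ to $\omega_B$, the latter has LSI constant $c_0\beta$.

\paragraph{The measure $\nu_B$.} For $g$ on $\X$, let $\tilde g(X)=g(X/\Tr X)$. Then $\nabla\tilde g=S^{-1}(\nabla g-\langle\nabla g,\Sigma\rangle\Id)$, so $\Gamma_+(\tilde g)=S^{-1}\Gamma(g)$. Under $\omega_B$ we have $\E[S^{-1}\mid\Sigma]=\langle B,\Sigma\rangle/(n-1)\le2\beta'/d^2$. Applying the LSI for $\omega_B$ to $\tilde g$ gives the claim. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Write $\hat\mu\propto e^{-W}\nu$, where $\Gamma(W)\le M^2/\lambda^2$. Let $\Sigma\in\X$ have eigenvalues $x_i$. By \eqref{eq:hess}, the segment $s\mapsto(1-s)\Sigma+s\,\Id/d$ has squared speed
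\[
\sum_i\frac{(x_i-1/d)^2}{(1-s)x_i+s/d}\le\sum_i\Big(\frac{x_i}{1-s}+\frac1{sd}\Big)=\frac1{s(1-s)},
\]
so its length is at most $\pi$. Hence $\sup W-\inf W\le2\pi M/\lambda$. Theorem \ref{thm:wishart} and Lemma \ref{lem:standard}(ii) give the constant $cd^2e^{-2\pi M/\lambda}$. Lemma \ref{lem:perturb}, with $\alpha=c_0d^2/2$ and $b=1+2M^2/(\lambda^2\alpha)$, gives the constant $cd^2e^{-CM^2/(\lambda d)^2}$. Take the larger of the two and apply Theorem \ref{thm:GK}. \qed

\subsection{Proof of Theorem \ref{thm:matching}}\label{app:matching}

For part (i), put $\epsilon=1/(\lambda n)$. By enlarging $C$, we may assume that $\epsilon\le\frac14$ is below any prescribed universal constant.

\paragraph{Proximal Gibbs distributions.} Let $A=\epsilon(\E_\mu\Sigma-\Sigma^*)$, so that $\|A\|_\op\le\epsilon$. By continuity, there is $t\in[1-\epsilon,1+\epsilon]$ such that $B=A+t\,\Id$ satisfies $\Tr B^{-1}=d$. Then $\|B-\Id\|_\op\le2\epsilon\le\frac12$, so $\nu_B$ has LSI constant $\alpha=c_0d^2/6$. With $u=\langle B,\Sigma\rangle\in[\frac12,\frac32]$,
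\[
\hat\mu\propto e^{-W}\nu_B,\qquad W=n(u-\log u)+\frac{n\epsilon\gamma}2\|\Sigma\|_{\mathsf F}^2 .
\]
Up to a multiple of $\Id$, the gradient of $W$ is $n(1-1/u)(B-\Id)+n\epsilon\gamma\Sigma$. By \eqref{eq:Gamma},
\[
\Gamma(W)\le4n^2\epsilon^2q^2,\qquad q:=|1-1/u|+\|\Sigma\|_\op,\qquad\Gamma(1/u)\le4,\qquad\Gamma(q)\le9 .
\]
Under $\omega_B$ we have $\E[S\mid\Sigma]=n/u$ and $\E S=\frac{d+1}2\Tr B^{-1}=n$. Thus $\E_{\nu_B}[1/u]=1$, and the Poincar\'e inequality gives $\E_{\nu_B}|1-1/u|\le2/\sqrt\alpha$. Similarly,
\[
\frac{2n}3\E_{\nu_B}\|\Sigma\|_\op\le\E_{\omega_B}\|X\|_\op\le\E\|\Xi\|_\op^2\le Cd .
\]
So $\E_{\nu_B}q\le C/d$, and Lemma \ref{lem:standard}(iii) gives $\E_{\nu_B}e^{cd^2q^2}\le2$. Since $2\Gamma(W)/\alpha\le C\epsilon^2d^2q^2$, Lemma \ref{lem:perturb} applies with $b=1$ once $\epsilon$ is small. It gives an LSI for $\hat\mu$ with constant $cd^2$. It also gives $\KL(\hat\mu\sep\nu_B)\le1$, so \eqref{eq:DV} yields $\E_{\hat\mu}q^2\le C/d^2$ and
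\begin{equation}\label{eq:mean}
\|\E_{\hat\mu}\Sigma\|_\op\le C/d .
\end{equation}

\paragraph{The particle system.} Let $m=\E_{\mu_*}\Sigma$ and $\bar\Sigma=\frac1N\sum_i\Sigma_i$. Expanding the square in \eqref{eq:matching} around $m$ and using $\mu_*=\hat\mu_*$, we get
\[
\mu_*^{(N)}\propto e^{-W_N}\mu_*^{\otimes N},\qquad W_N=\frac N{2\lambda}\|\bar\Sigma-m\|_{\mathsf F}^2 .
\]
The product measure has LSI constant $cd^2$. For $q_N=\sqrt N\|\bar\Sigma-m\|_\op$, \eqref{eq:Gamma} gives $\Gamma(W_N)\le n^2\epsilon^2q_N^2$ and $\Gamma(q_N)\le1$. As above, Lemmas \ref{lem:standard}(iii) and \ref{lem:perturb} prove the claim once we show that $\E q_N\le C/d$ under $\mu_*^{\otimes N}$.

For a unit vector $v$, let $f_v=(v^\top\bar\Sigma v)^{1/2}$ and $m_v=(v^\top mv)^{1/2}=(\E f_v^2)^{1/2}$. By \eqref{eq:Gamma},
\[
\Gamma(f_v)\le\sum_i\frac{v^\top\Sigma_iv}{4N^2f_v^2}=\frac1{4N}.
\]
Hence $\E|f_v-m_v|\le2(\Var f_v)^{1/2}\le C/(d\sqrt N)$, and Lemma \ref{lem:standard}(iii) gives $\E\exp(cNd^2(f_v-m_v)^2)\le2$. Let $\zeta$ be the maximum of $|f_v-m_v|$ over a $\frac14$-net of the unit sphere with at most $9^d$ points. By Jensen's inequality, $\E\zeta^2\le C/(Nd)$. The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net \cite{Vershynin}. Therefore
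\[
\|\bar\Sigma-m\|_\op\le2\zeta\big(\zeta+2\|m\|_\op^{1/2}\big).
\]
By \eqref{eq:mean}, the right side has expectation at most $C/(d\sqrt N)$. This proves (i).

\paragraph{Low temperature.} In the setting of (ii), $\E_\nu\Sigma=\Id/d$, so $\hat\nu\propto e^{s/(2\lambda)}\nu$ with $s=\Sigma_{11}+\Sigma_{22}$. Under $\nu$, the diagonal of $\Sigma$ is Dirichlet with all parameters equal to $\frac{d+1}2$. Let $\tau=\Sigma_{11}-\Sigma_{22}$. Under both $\nu$ and $\hat\nu$, the ratio $\tau/s$ is then independent of $s$, with mean zero and variance $1/(d+2)$.

Under $\hat\nu$, the variable $w=1-s$ has density proportional to $w^{n-d-2}e^{-w/(2\lambda)}(1-w)_+^d$. This is a Gamma density times a decreasing function, so $\E w\le2\lambda(n-d-1)\le\lambda d^2\le\frac12$. Thus $\Var_{\hat\nu}\tau\ge1/(4(d+2))$, while $\Gamma_\phi(\tau)\le1$ by Assumption \ref{as:phi}. Lemma \ref{lem:standard}(i) gives (ii). \qed

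\end{document}
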